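# A Sharp Threshold for Estimating Individual Allocations in Covariate Adjusted Functional Mixed Membership Models with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional mixed membership models represent each curve as a convex combination of $K$ latent Gaussian features. They are used for inference on individual subjects, although each subject contributes one curve and the covariance structure is unknown. We determine when the allocations can be estimated in the covariate adjusted model of Marco et al. (2024b), with $N$ subjects, $P$ basis functions, and a fixed number $R$ of bounded covariates. The allocations may have any continuous conditional density given the covariates, and are estimated up to a linear reparameterization. The contrasts between features, in their baseline means and covariate effects jointly, are assumed to have Mahalanobis separation $\gamma\ge1$.

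Every design has an explicit capacity $c^*$, which is $R/(R+1)$ for covariates with a joint density and zero without covariates. If $\lim P/N<c^*$ and the design is connected, a single eigendecomposition has mean squared error of order $\gamma^{-2}$ with high probability, uniformly over all covariance and cross-covariance structures. This order is optimal. If $\lim P/N>c^*$, no estimator is uniformly consistent, however large $\gamma$ is. For covariances that do not depend on the allocation, we find the exact minimax constant as $\gamma$ grows subexponentially in $N$, and show that the same estimator attains it.

## 1 Introduction

Mixed membership models relax cluster analysis by letting an observation belong in part to several latent features (Erosheva et al., 2004). Marco et al. (2024a) developed such a model for functional data, and Marco et al. (2024b) allowed the feature means to vary with covariates. Their application concerns EEG spectra of children with autism spectrum disorder. Each child is placed between a feature with a clear alpha peak and a feature without one, and both features change with age. The advantage claimed over function-on-scalar regression and finite mixtures is that conclusions can be drawn about individual children.

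Such conclusions require accurate estimates of the allocations, and the identifiability lemma of Marco et al. (2024b) does not supply them. It starts from the distribution of each subject's curve, whereas only one draw from that distribution is observed. The difficulty is that curves differ both through their allocations and through the random variation of the features. If the covariance is unrestricted, any direction of variation could be attributed to either source.

Existing guarantees do not resolve this. Qing (2026) proves consistency of a spectral method when the noise has independent entries and the features are far apart in Euclidean distance. Xu and Gu (2026) use covariates that share a latent geometry with the responses, and Dharmawan and Chin (2026) study scalar observations with two features. For curves, the relevant distance is the Mahalanobis distance, since the most informative directions may have very little variance (Delaigle and Hall, 2012; Delaigle et al., 2019). Exploiting that distance without labels is hard even for two clusters. The polynomial-time method of Davis et al. (2021) needs a sample size quadratic in the dimension.

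In this manuscript, we show that covariate adjustment removes the difficulty when the covariates act differently enough on the features. A column of the allocation matrix is then close to the span of the observed scores, and stays close after multiplication by any covariate. Random variation lacks this property until the basis is large enough to produce it by chance. We locate that point exactly for every bounded design. Below it, for connected designs, the allocations are estimated at the rate available when all means and covariances are known. Above it, they cannot be estimated uniformly consistently.

Section 2.1 specifies the model, and Section 2.2 defines the estimator. Section 2.3 states the threshold, and Section 2.4 gives the exact minimax risk for a common covariance. Sections 2.5 and 2.6 treat infinite-dimensional curves, the choice of $K$, and the recovery of the allocations up to label switching. Section 2.7 relates the method to blind calibration, its closest antecedent. Section 3 examines the designs of the EEG study, and Section 4 discusses limitations. The proofs are in the Supplemental Materials.

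## 2 Estimating the Allocation Structure

### 2.1 Model Specification

Fix $K\ge2$ and $R\ge0$, and put $d=K-1$, $r=R+1$ and $h=dr$. Subject $i$ has covariates $x_i\in\mathbb R^R$, design vector $a_i=(1,x_i')'$, and allocation $z_i=(Z_{i1},\dots,Z_{iK})'$ in the unit simplex $\mathbb S$. Given these, the coefficient vectors $y_i\in\mathbb R^P$ of the curves are independent, with

$$
y_i\sim\mathcal N\Big\{\sum_{k=1}^KZ_{ik}(\nu_k+\eta_kx_i),\ \Sigma(z_i)\Big\}.\tag{1}
$$

Suppose the curves of Marco et al. (2024b) are observed on a common grid with a basis matrix $\mathbf S$ of rank $P$. Their least squares coefficients follow (1) with

$$
\Sigma(z)=\sum_{k,k'}z_kz_{k'}\sum_{m=1}^M\phi_{km}\phi_{k'm}'+\sigma^2(\mathbf S\mathbf S')^{-1}.
$$

We allow any matrix $\Sigma(z)$ of polynomials of degree at most two that is positive semidefinite on $\mathbb S$. Its rank and condition number are unrestricted. We write $\langle f\rangle$ for the uniform average of $f$ over $\mathbb S$.

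**Assumption 1.** The pairs $(z_i,x_i)$ are independent draws from a fixed law, with $x$ bounded. Given $x$, the allocation has a density that is continuous on the interior of $\mathbb S$.

This covers Dirichlet laws and their finite mixtures, with parameters that may depend on $x$.

Let $O\in\mathbb R^{K\times d}$ have orthonormal columns orthogonal to $\mathbf 1$, and set $u_i=O'z_i$. The mean in (1) can be written as

$$
\Theta_0a_i+\Delta(u_i\otimes a_i),\qquad\Delta=[\Delta_1,\dots,\Delta_d],\qquad\Delta_l=\sum_kO_{kl}\,[\nu_k,\eta_k].
$$

The $h$ columns of $\Delta$ are the contrasts between the features, in their baselines and in their covariate effects. We say that the model has *separation* $\gamma\in(0,\infty]$ if some $F\in\mathbb R^{h\times P}$ satisfies

$$
F\Delta=I_h,\qquad F\langle\Sigma\rangle F'\preceq\gamma^{-2}I_h.\tag{2}
$$

For invertible $\langle\Sigma\rangle$, this says that $\Delta'\langle\Sigma\rangle^{-1}\Delta\succeq\gamma^2I_h$. For example, fix the features and a spline basis, and suppose the contrasts are linearly independent modulo the span of the $\phi_{km}$. A regular grid of $n$ points then gives $\gamma^2$ of order $n/\sigma^2$, however large the $\phi_{km}$ are.

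For $P\ge h$, let $\mathcal P(P,\gamma)$ be the class of all models with separation $\gamma$. Let $\mathcal P_0(P,\gamma)$ be the subclass in which $\Sigma$ does not depend on $z$, as happens when $\phi_{km}$ does not depend on $k$.

A linear change of the allocations can be absorbed by the features. Letting $Z$ be the matrix with rows $z_i'$, we therefore assess an estimate $\hat Z\in\mathbb R^{N\times K}$ by

$$
\ell(\hat Z)=\frac1N\min_{M\in\mathbb R^{K\times K}}\|\hat ZM-Z\|_F^2\le1.
$$

Section 2.6 removes this ambiguity under a geometric condition. Lower bounds for $\ell$ also hold for the squared error up to label switching.

### 2.2 A Spectral Estimator

Let $Y$ and $A$ have rows $y_i'$ and $a_i'$. Let $Q$ be the orthogonal projection of $\mathbb R^N$ onto the complement of the column space of $[A,Y]$. With $D_s$ the diagonal matrix formed from column $s$ of $A$, define

$$
L=Q\circ AA'=\sum_{s=1}^rD_sQD_s,\tag{3}
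$$

where $\circ$ is the entrywise product. Write $\lambda_1(L)\le\lambda_2(L)\le\cdots$ for its eigenvalues. The *spectral estimator* $\hat Z$ consists of orthogonal eigenvectors for the $K$ smallest eigenvalues.

The form $v'Lv=\sum_s|QD_sv|^2$ is small when $v$ and its products with all covariates are close to the column space of $[A,Y]$. The estimator needs no starting value, no covariance estimate, and no knowledge of $\gamma$ or of the allocation law.

### 2.3 The Capacity of a Design

We define the *capacity* of the design by

$$
c^*=1-\sup_V\frac{\Pr(a\in V)}{\dim V},\tag{4}
$$

where $V$ ranges over the nonzero linear subspaces of $\mathbb R^r$.

**Assumption 2.** The design is *connected*: there is no decomposition $\mathbb R^r=V_1\oplus V_2$ into nonzero subspaces with $\Pr(a\in V_1\cup V_2)=1$.

If $x$ has a density, the design is connected and $c^*=R/(R+1)$. Without covariates, $c^*=0$. Section 3 shows that Assumption 2 cannot be dropped.

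**Theorem 2.1.** *Suppose Assumptions 1 and 2 hold, and let $0<c<c^*$. There are constants $C,\kappa>0$, depending only on $c$ and the law of $(z,x)$, with the following property. For every $P\le cN$, every $\gamma\in(0,\infty]$, and every model in $\mathcal P(P,\gamma)$, with probability at least $1-Ce^{-N/C}$,*

$$
\ell(\hat Z)\le C\gamma^{-2},\qquad\lambda_K(L)\le C\gamma^{-2},\qquad\lambda_{K+1}(L)\ge\kappa-C\gamma^{-1}.
$$

*For models in $\mathcal P_0(P,\gamma)$, the density condition in Assumption 1 may be replaced by $\mathbb E(zz'\mid x)\succ0$ almost surely.*

The last statement includes finite mixtures of multivariate regressions with a common unknown covariance. When $\gamma=\infty$, the column space of $Z$ is recovered exactly.

For the converse, define the minimax risk

$$
\mathcal R_N(P,\gamma)=\inf_{\tilde Z}\ \sup_{\mathcal P_0(P,\gamma)}\mathbb E\,\ell(\tilde Z).
$$

The estimator $\tilde Z$ may use $\gamma$ and the law of $(z,x)$. Lower bounds for $\mathcal R_N$ apply to the larger class $\mathcal P(P,\gamma)$ as well.

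**Theorem 2.2.** *Suppose Assumption 1 holds, $P/N\to c\in[0,\infty)$, and $\gamma=\gamma_N$ is any sequence in $[1,\infty)$.*

1. *For every $c$, $\ \liminf\gamma^2\,\mathcal R_N(P,\gamma)>0$.*
2. *If $c>c^*$, then $\ \liminf\mathcal R_N(P,\gamma)>0$.*

Thus the unadjusted model admits no uniformly consistent estimator at any positive ratio $P/N$, however well its features are separated. One continuous covariate satisfying (2) permits any ratio below $1/2$, and two covariates with a joint density permit any ratio below $2/3$.

### 2.4 Exact Minimax Risk

Suppose that $\Sigma$ is constant, $\Delta'\Sigma^{-1}\Delta=\gamma^2I$, and all parameters are known. Generalized least squares then estimates $z_i$ with mean squared error $d\gamma^{-2}\mathbb E|a|^{-2}$. The next result gives the exact cost of not knowing the parameters. Write $\check a=a/|a|$ and $\Pi=I_r-\check a\check a'$.

**Theorem 2.3.** *Suppose Assumptions 1 and 2 hold, and let $0\le c<c^*$. The equation*

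$$
T\ \mathbb E\big\{\Pi(I+\Pi T\Pi)^{-1}\Pi\big\}=cI_r\tag{5}
$$

*has a unique positive semidefinite solution $T$. Put*

$$
\psi(c)=\mathbb E\,\frac1{a'(I+T)^{-1}a}.
$$

*If $P/N\to c$, $\gamma\to\infty$, and $\log\gamma=o(N)$, then*

$$
\lim\gamma^2\,\mathcal R_N(P,\gamma)=\lim\gamma^2\sup_{\mathcal P_0(P,\gamma)}\mathbb E\,\ell(\hat Z)=(K-1)\,\psi(c).
$$

At $c=0$ we have $T=0$, so the risk with known parameters is attained. If $\mathbb E\,\check a\check a'=I/r$, then (5) is solved by $T=tI$ with $t/(1+t)=cr/R$. The minimax risk is then asymptotic to

$$
\frac{(K-1)\,\mathbb E|a|^{-2}}{\gamma^2}\left(1-\frac{R+1}{R}\,\frac PN\right)^{-1}.\tag{6}
$$

For comparison, least squares with $P$ Gaussian predictors and $n$ labelled subjects inflates the prediction error by about $(1-P/n)^{-1}$. In this sense, (6) says that $N$ subjects with $R$ covariates do the work of $NR/(R+1)$ subjects whose allocations are known.

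### 2.5 Infinite-Dimensional Curves

Now let the curves in (1) take values in a separable Hilbert space with a fixed orthonormal basis. The covariance $\Sigma(z)$ is a trace-class operator, again quadratic in $z$. We apply the spectral estimator to the first $\lfloor c^*N/2\rfloor$ coefficients.

**Theorem 2.4.** *Suppose Assumptions 1 and 2 hold, with $R\ge1$.*

1. *If no nontrivial linear combination of the $h$ contrast functions lies in the range of $\langle\Sigma\rangle^{1/2}$, then $\mathbb E\,\ell(\hat Z)\to0$.*
2. *Let $\gamma(\cdot)$ be finite and nondecreasing, with $\gamma(P)\ge1$ and $\sup_P\gamma(2P)/\gamma(P)<\infty$. Consider all models whose first $P$ coefficients have separation $\gamma(P)$ for every $P\ge h$. The minimax risk over this class, among estimators using the entire curves, is of order $\gamma(N)^{-2}$. The estimator $\hat Z$ attains this order.*

The condition in the first part is the analogue of the one under which Delaigle and Hall (2012) obtain asymptotically perfect classification of curves. Here no training labels are used, and the memberships are continuous.

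### 2.6 The Number of Features and Their Labels

Since $L\mathbf 1=0$, we may choose a basis $[\mathbf 1,\hat U]$ of the estimated eigenspace with orthogonal columns of length $\sqrt N$. Let $\hat u_i'$ be the rows of $\hat U$, and let $t_N>0$. Among simplices $S\subset\mathbb R^d$ with

$$
\frac1N\sum_i\operatorname{dist}^2(\hat u_i,S)\le t_N,
$$

choose $\hat S$ with volume within $t_N$ of the infimum. Let $\tilde z_i$ be the barycentric coordinates of $\hat u_i$ relative to $\hat S$.

**Corollary 2.5.** *Suppose Assumptions 1 and 2 hold. Consider models in $\mathcal P(P,\gamma)$ with $\limsup P/N<c^*$, and let $t_N\to0$ and $t_N\gamma^2\to\infty$.*

1. *With probability tending to one, exactly $K$ eigenvalues of $L$ are at most $t_N$.*
2. *If $\mathbb S$ is the unique $d$-dimensional simplex of least volume containing the support of $z$, then $N^{-1}\sum_i|\tilde z_i-z_i|^2\to0$ in probability, up to a permutation of the labels.*

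The geometric condition holds whenever the support contains the vertices of $\mathbb S$. Uniqueness of the smallest enclosing simplex is also what the sufficiently scattered condition is designed to ensure (Chen et al., 2023).

### 2.7 Relationship to Blind Calibration

In blind calibration, one seeks sensor gains that place several measured vectors in a known subspace. Balzano and Nowak (2007) reduce this to a null vector problem with the same algebra as (3), and Li et al. (2019) give perturbation bounds for an eigenvector method. Li et al. (2016) prove that the noiseless problem is generically identifiable at the counting bound, which in our notation is $r\ge(N-1)/(N-P)$. The value $R/(R+1)$ is therefore the one suggested by counting equations. An indecomposability condition resembling Assumption 2 also appears in that literature (Li et al., 2015).

In the present problem, the subspace is spanned by noisy curves whose covariance depends on the unknown allocations and may be arbitrarily ill conditioned. The design need not be generic, and (4) can be smaller than the counting bound. The new results are stability up to the capacity under these conditions, the converse for all estimators, and the exact risk.

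The proofs borrow three techniques. The flag argument in Lemma S1 follows the finiteness theory of Brascamp–Lieb inequalities (Bennett et al., 2008). Lemma S5 adapts the van Trees inequality (Gill and Levit, 1995). Lemma S6 uses the leave-one-out method of random matrix theory (Bai and Silverstein, 2010), with a uniqueness argument in the style of Yates (1995).

## 3 The Designs of the EEG Case Study

The first analysis of Marco et al. (2024b) uses log age as the only covariate. Treating age as continuous, this design is connected and has capacity $1/2$. Adding an indicator of diagnostic group keeps it connected. The capacity becomes $\min(2/3,\,1-p/2)$, where $p<1$ is the proportion in the larger group.

Their second analysis also includes the interaction of age and group. The design vectors $(1,t,0,0)'$ and $(1,t,1,t)'$ then lie in complementary planes, so Assumption 2 fails.

To see the consequence, take any disconnected design of full rank and a constant $\Sigma$. Let $P_1,P_2$ be the projections of the decomposition $V_1\oplus V_2$, and let $\pi$ exchange features 1 and 2. Define $z^*$ by applying $\pi$ to $z$ only when $a\in V_2$, and put

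$$
[\nu_k^*,\eta_k^*]=[\nu_k,\eta_k]P_1+[\nu_{\pi(k)},\eta_{\pi(k)}]P_2.
$$

The data are unchanged, Assumption 1 still holds, and the separation changes by at most a constant factor. However, $z_1^*-z_1=1\{a\in V_2\}(z_2-z_1)$ is not a linear function of $z$. The coordinates of $z$ and $z^*$ thus span more than $K$ dimensions, and no estimator has vanishing loss under both models.

The rank condition on the design in their Lemma 2.1 is therefore not enough to link the two groups. This supports their own caution about comparing allocations across groups in that analysis.

## 4 Discussion

In this manuscript, we showed that covariates can make individual allocations estimable under an unknown covariance structure. For well-separated features and a connected design, the basis may grow in proportion to the sample size up to the capacity, and no further. The choice of covariates matters in both directions. A covariate with distinct effects can raise the capacity, while an interaction can disconnect the design.

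The results assume Gaussian features and fixed $K$ and $R$. They require all $h$ contrasts to be separated, which excludes a covariate that shifts every feature equally. The exact constant is proved only for a covariance that does not depend on the allocation, and the boundary case $c=c^*$ is not settled. We have not analyzed the posterior distribution of Marco et al. (2024b), although the lower bounds apply to any estimator derived from it.

---

# Supplemental Materials

## S1 Notation and Standard Facts

The letters $C$ and $\kappa$ denote positive constants that may change between appearances. They never depend on $N$, $P$, $\gamma$, the features, or the parameter $\varepsilon$ used below. "With high probability" (w.h.p.) means with probability at least $1-Ce^{-N/C}$. We write $v_m$ for the volume of the unit ball of $\mathbb R^m$. The matrices $U$ and $W$ have rows $u_i'$ and $(u_i\otimes a_i)'$.

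We use four facts. The last three are standard (Vershynin, 2018).

**(F1)** Polynomials $f,g$ of bounded degree that are nonnegative on $\mathbb S$ satisfy $\sup_{\mathbb S}f\le C\langle f\rangle$ and $\langle fg\rangle\ge\kappa\langle f\rangle\langle g\rangle$. Both follow from compactness of the set of such polynomials with average one.

**(F2)** A matrix with $N$ independent centered Gaussian rows of covariance at most $I$, and at most $N$ columns, has norm at most $C\sqrt N$ w.h.p. For $n\le m$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

**(F3)** For standard Gaussian $g$, the Hanson–Wright inequality gives

$$
\Pr(|g'Mg-\operatorname{tr}M|>t)\le2\exp\{-\kappa\min(t^2/\|M\|_F^2,\ t/\|M\|)\}.
$$

**(F4)** The sets $\{f(z,a)<0\}$, with $f$ a polynomial of bounded degree, form a Vapnik–Chervonenkis class. For fixed $\delta>0$, w.h.p. all their sample frequencies are within $\delta$ of their probabilities.

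## S2 Proof of Theorem 2.1

The main step is Proposition S3, which shows that no linear filter of the noise is nearly parallel to $a_i$ across the sample. It compares a small-ball probability, controlled by Lemma S1, with a volume, controlled by Lemma S2. Both are expressed through the same averaged determinant, so no condition number enters.

### S2.1 Two determinant estimates

**Lemma S1.** *Let $0<c'<c^*$. W.h.p., every symmetric $r\times r$ matrix $H(z)$ of polynomials of degree at most two, with $H\succeq I$ on $\mathbb S$, satisfies*

$$
\prod_{i=1}^N\check a_i'\{\operatorname{adj}H(z_i)\}\check a_i\ \ge\ C^{-N}\langle\det H\rangle^{c'N}.
$$

*Proof.* Put $\rho=1-c^*$ and $\delta=(c^*-c')/4$. There is $t\in(0,1)$ such that

$$
\Pr\{\operatorname{dist}(\check a,V)<t\}\le\rho\dim V+\delta\quad\text{for all subspaces }V,\tag{S1}
$$

$$
\mathbb E\,\sup_f\Pr\{f(z)<t\mid x\}\le\delta,\tag{S2}
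$$

where $f$ ranges over polynomials of degree at most $2r$ that are nonnegative on $\mathbb S$ and have $\langle f\rangle=1$.

Indeed, if (S1) failed along $t_n\to0$, a subsequence of the offending subspaces would converge to some $V$ with $\Pr(a\in V)\ge\rho\dim V+\delta$. This contradicts (4). The same compactness argument shows that the supremum in (S2) tends to zero with $t$ for each $x$, because a nonzero polynomial vanishes on a null set. Dominated convergence gives (S2).

We work on the event in (F4). Write $p=\langle\det H\rangle\ge1$ and $J=\operatorname{adj}H$. Since $I\preceq J\preceq(\det H)I$, we have $\langle J\rangle\preceq pI$. By (F1), $J(z)\preceq C\langle J\rangle$ on $\mathbb S$. Evaluating at a point where $\det H\ge p$ gives $\det\langle J\rangle\ge\kappa p^{r-1}$. The eigenvalues of $\langle J\rangle/p$ can thus be written as $e^{-\theta_j}$, where

$$
\theta_1\ge\dots\ge\theta_r\ge\theta_{r+1}:=0,\qquad\sum_j\theta_j\le\log p+C.
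$$

Let $V_j$ be the span of the first $j$ eigenvectors. Let $j_i\ge1$ be the least $j$ with $\operatorname{dist}(\check a_i,V_j)<t$. As $\check a_i$ has distance at least $t$ from $V_{j_i-1}$,

$$
\check a_i'\langle J\rangle\check a_i\ge t^2p\,e^{-\theta_{j_i}}.
$$

By (S1) and (F4), at most $Nj(\rho+2\delta)$ subjects have $j_i\le j$. Summation by parts gives

$$
\sum_i\theta_{j_i}=\sum_{j=1}^r(\theta_j-\theta_{j+1})\,\#\{i:j_i\le j\}\le N(\rho+2\delta)(\log p+C).
$$

By (S2) and (F4), at least $(1-2\delta)N$ subjects satisfy $\check a_i'J(z_i)\check a_i\ge t\,\check a_i'\langle J\rangle\check a_i$. The remaining factors are at least one. The logarithm of the product is therefore at least $(1-\rho-4\delta)N\log p-CN$, and $1-\rho-4\delta=c'$. ∎

From now on, $\Gamma(z)$ is an $m\times m$ matrix of polynomials of degree at most two, positive semidefinite on $\mathbb S$, with $\langle\Gamma\rangle=I_m$. For $\varepsilon\in(0,1]$ and $\beta\in\mathbb R^{r\times m}$ with rows $\beta_s'$, set

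$$
H_\beta(z)=I_r+\varepsilon^{-2}\beta\Gamma(z)\beta',\qquad p(\beta)=\langle\det H_\beta\rangle.
$$

Since $\det(I+M)\ge\operatorname{tr}M$ for $M\succeq0$, we have $p(\beta)\ge\varepsilon^{-2}\|\beta\|_F^2$.

**Lemma S2.** *For $m\ge1$, with $C$ depending only on $K$ and $r$,*

$$
\int_{\max_s|\beta_s|\le2}p(\beta)^{-m/2}\,d\beta\le C^m\varepsilon^{rm-C}v_m^r.
$$

*Proof.* Let $p_s(z)\ge1$ be the leading $s\times s$ minor of $H_\beta(z)$, with $p_0=1$. Let $\beta_{<s}$ consist of the first $s-1$ rows of $\beta$. The Schur complement formula gives $p_s=p_{s-1}(1+\varepsilon^{-2}\beta_s'\Gamma_s\beta_s)$, where

$$
\Gamma_s=\Gamma-\Gamma\beta_{<s}'(\varepsilon^2I+\beta_{<s}\Gamma\beta_{<s}')^{-1}\beta_{<s}\Gamma\succeq0.
$$

Averaging over $\mathbb S$ and multiplying the ratios $\langle p_s\rangle/\langle p_{s-1}\rangle$ gives

$$
p(\beta)=\prod_{s=1}^r(1+\varepsilon^{-2}\beta_s'\Xi_s\beta_s),\qquad\Xi_s=\frac{\langle p_{s-1}\Gamma_s\rangle}{\langle p_{s-1}\rangle}\succeq0.
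$$

The matrix $\Xi_s$ depends only on the earlier rows.

Consider the vectors $b$ with $\beta_{<s}\Gamma(z)b=0$ for all $z$. As $\Gamma$ is quadratic, they form a subspace of codimension at most a constant $j=j(K,r)$. For such $b$ we have $b'\Gamma_sb=b'\Gamma b$, so (F1) gives $b'\Xi_sb\ge\kappa|b|^2$. Hence at least $m'=m-j$ eigenvalues of $\Xi_s$ are at least $\kappa$.

If $m'\ge1$, integration in an eigenbasis gives

$$
\int_{|b|\le2}(1+\varepsilon^{-2}b'\Xi_sb)^{-m/2}db\le4^j\Big(\frac{\varepsilon}{\sqrt\kappa}\Big)^{m'-1}\int_{w\in\mathbb R^{m'},\,|w|\le2}|w|^{1-m'}dw.
$$

The last integral is $2m'v_{m'}\le C^mv_m$, so the right side is at most $C^m\varepsilon^{m-j-1}v_m$. If $m\le j$, this bound holds because the integrand is at most one. Integrating the rows from last to first proves the lemma. ∎

### S2.2 The spectral gap

Given the allocations and covariates, let $g_i\sim\mathcal N(0,\Gamma(z_i))$ be independent, and let $G$ have rows $g_i'$. Put $w_i=z_i\otimes a_i$ and

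$$
\mathcal T=\{t'\otimes I_r:t\in\mathbb R^K\}\subset\mathbb R^{r\times Kr}.
$$

The element $t'\otimes I_r$ sends $w_i$ to $(t'z_i)a_i$, which $\Pi_i=I-\check a_i\check a_i'$ annihilates.

**Proposition S3.** *Under the assumptions of Theorem 2.1, let $m\le cN$. W.h.p., all $B\in\mathcal T^\perp$ and $\beta\in\mathbb R^{r\times m}$ satisfy*

$$
\mathcal M(B,\beta)^2:=\frac1N\sum_i|\Pi_i(Bw_i+\beta g_i)|^2\ge\kappa(\|B\|_F^2+\|\beta\|_F^2).
$$

*The constants do not depend on $m$ or $\Gamma$.*

*Proof.* First suppose that $B=[B_1,\dots,B_K]$ satisfies $\Pi Bw=0$ almost surely. Since $\mathbb E(zz'\mid x)\succ0$, we get $\Pi B_ka=0$ almost surely for each $k$. Thus $a$ is almost surely an eigenvector of $B_k$. Distinct eigenspaces are linearly independent, so Assumption 2 forces $B_k$ to be a multiple of the identity. Hence $B\in\mathcal T$.

It follows that $\mathbb E|\Pi Bw|^2$ is positive definite on $\mathcal T^\perp$. By Hoeffding's inequality, (F1), and (F2), w.h.p.

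$$
\mathcal M(B,0)\ge\kappa_1\|B\|_F,\qquad\mathcal M(B,\beta)\le C_1\|(B,\beta)\|_F\tag{S3}
$$

for all $B\in\mathcal T^\perp$ and all $\beta$. This settles the case $m=0$.

For $m\ge1$, put $b=\kappa_1/\{4(\kappa_1+C_1)\}$ and let $\varepsilon\le\min(b,\kappa_1/2)$. Define

$$
\mathcal D=\{(B,\beta):B\in\mathcal T^\perp,\ \|(B,\beta)\|_F\le2,\ \|\beta\|_F\ge b\},\qquad
\mathcal J=\int_{\mathcal D}\exp\Big(-\frac{N\mathcal M^2}{2\varepsilon^2}\Big).
$$

Suppose (S3) holds and some unit vector $(B,\beta)$ has $\mathcal M\le\varepsilon$. Since $\mathcal M$ is a seminorm, $\kappa_1(1-\|\beta\|_F)\le\varepsilon+C_1\|\beta\|_F$, so $\|\beta\|_F\ge2b$. The ball of radius $\varepsilon$ around this vector lies in $\mathcal D$, and $\mathcal M\le(1+C_1)\varepsilon$ on it. The ball contains a product of balls of radius $\varepsilon/\sqrt{r+1}$, one for $B$ and one for each row of $\beta$. Therefore

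$$
\mathcal J\ge C^{-N}\varepsilon^{rm+Kr^2}v_m^r.\tag{S4}
$$

We next bound the mean of $\mathcal J$. A Gaussian vector $\xi$ with covariance $V$ and any mean satisfies

$$
\mathbb E\exp\{-|\xi|^2/(2\varepsilon^2)\}\le\det(I+\varepsilon^{-2}V)^{-1/2}.
$$

For $\xi=\Pi_i(Bw_i+\beta g_i)$, this determinant is that of the compression of $H_\beta(z_i)$ to $a_i^\perp$. It equals $\check a_i'\{\operatorname{adj}H_\beta(z_i)\}\check a_i$.

Fix $c'\in(c,c^*)$, and condition on allocations and covariates for which Lemma S1 holds. On $\mathcal D$ we have $p(\beta)\ge(b/\varepsilon)^2\ge1$. Lemma S2 then gives

$$
\mathbb E\,\mathcal J\le C^N\int_{\mathcal D}p(\beta)^{-c'N/2}
\le C^N\Big(\frac\varepsilon b\Big)^{(c'-c)N}\int_{\mathcal D}p(\beta)^{-m/2}
\le C^N\varepsilon^{(c'-c)N+rm-C}v_m^r.
$$

By Markov's inequality, (S4) has conditional probability at most $C^N\varepsilon^{(c'-c)N-C}$. This is exponentially small once $\varepsilon$ is a sufficiently small constant. ∎

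Let $Q_0$ and $Q_G$ project onto the complements of the column spaces of $[A,W,G]$ and of $G$. Define $L_0=Q_0\circ AA'$ and $L_G=Q_G\circ AA'$. Both have norm at most $\max_i|a_i|^2\le C$.

**Lemma S4.** *In the setting of Proposition S3, the following hold w.h.p.*

1. *The smallest singular value of $[A,W,G]$ is at least $\kappa\sqrt N$.*
2. *The kernel of $L_0$ is the column space of $Z$, and $\lambda_{K+1}(L_0)\ge\kappa$.*
3. *$L_G\succeq\kappa I$.*

*Proof.* The rows of $[A,W]$ are a fixed invertible linear image of the $w_i$. Also $r\ge2$, because $c^*>0$.

For the first claim, take $B=e_1b_1'$ and $\beta=e_1b_2'$, where $e_1$ is the first coordinate vector. The component of $B$ in $\mathcal T$ has squared norm at most $|b_1|^2/r$ and contributes nothing to $\Pi_iBw_i$. Proposition S3 gives

$$
\sum_i(b_1'w_i+b_2'g_i)^2\ge\kappa N(|b_1|^2/2+|b_2|^2).
$$

For the second claim, observe that

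$$
v'L_0v=\min_{B,\beta}\sum_i|v_ia_i-Bw_i-\beta g_i|^2,
$$

where $B$ is now unrestricted. This vanishes on the column space of $Z$. For general $v$, write a minimizer as $B=t'\otimes I+B^\perp$ with $B^\perp\in\mathcal T^\perp$. Put $v^*=v-Zt$ and $f_i=B^\perp w_i+\beta g_i$. Proposition S3 and (F2) give

$$
v'L_0v=\sum_i|v_i^*a_i-f_i|^2\ge\sum_i|\Pi_if_i|^2\ge\kappa\sum_i|f_i|^2.
$$

Since $|a_i|\ge1$, we obtain $|v^*|^2\le2v'L_0v+2\sum_i|f_i|^2\le Cv'L_0v$. This proves the second claim. The same argument with $B=0$ proves the third. ∎

### S2.3 Completion of the proof

Take $F$ as in (2). Its rows, together with $\{f:f'\Delta=0\}$, span $\mathbb R^P$. Choose a basis of the latter space in which $\langle\Sigma\rangle$ is diagonal with entries zero or one. Let the $m\le P-h$ basis vectors with entry one be the rows of $F_2$. Any other basis vector $f$ has $f'\Sigma(z)f=0$ on $\mathbb S$, so $Yf$ lies in the column space of $A$ almost surely.

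Replacing $F$ by $F-F\langle\Sigma\rangle F_2'F_2$ preserves (2) and gives $F\langle\Sigma\rangle F_2'=0$. Let $\epsilon_i$ be $y_i$ minus its conditional mean, and let $E$ and $G$ have rows $(F\epsilon_i)'$ and $(F_2\epsilon_i)'$. Then

$$
\operatorname{col}[A,Y]=\operatorname{col}[A,W+E,G].\tag{S5}
$$

Lemma S4 applies with $\Gamma=F_2\Sigma F_2'$. By (F1) and (F2), w.h.p. $\|E\|_F\le C\sqrt N/\gamma$.

We have $L\mathbf 1=0$ and $Z=K^{-1}\mathbf 1\mathbf 1'+UO'$. Also $QW=-QE$ by (S5). Hence

$$
\operatorname{tr}Z'LZ=\|QW\|_F^2=\|QE\|_F^2\le CN\gamma^{-2}.\tag{S6}
$$

Lemma S4(1) implies $Z'Z\succeq\kappa NI$, so (S6) gives the bound on $\lambda_K(L)$.

The other two bounds are trivial when $\gamma$ is at most a constant, so assume that it is large. By Lemma S4(1), $[A,W+E,G]$ has full column rank and

$$
\|Q-Q_0\|\le C/\gamma,\qquad\|L-L_0\|\le C/\gamma.\tag{S7}
$$

Weyl's inequality and Lemma S4(2) give the bound on $\lambda_{K+1}(L)$. Finally, $N\ell(\hat Z)\le\operatorname{tr}(Z'LZ)/\lambda_{K+1}(L)\le CN\gamma^{-2}$.

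The density of $z$ was used only to obtain (S2) and $\mathbb E(zz'\mid x)\succ0$. If $\Sigma$ is constant, Lemma S1 is needed only for constant $H$, where $J=\langle J\rangle$ and (S2) is unnecessary. This proves the last statement of the theorem. ∎

## S3 Proof of Theorem 2.2

**Lemma S5.** *Under Assumption 1, each $\delta\in(0,1)$ admits a constant $\lambda_\delta>0$ with the following property. Let $G$ be independent of the allocations and covariates, and let $\Omega=\Omega(G)$ be a positive definite $N\times N$ matrix. Suppose we observe $A$, $G$, and $W+\Xi$, where the columns of $\Xi$ are independent $\mathcal N(0,\Omega^{-1})$ given $(Z,A,G)$. Then every estimator and every $\lambda\ge\lambda_\delta$ satisfy*

$$
\mathbb E\,\ell\ge d\left\{\frac1N\mathbb E\operatorname{tr}(\Omega\circ AA'+\lambda I)^{-1}-\frac{\delta+2K/N}{\lambda}\right\}.
$$

*Proof.* Let $f(u\mid x)$ be the conditional density of $u$. There is a countable family of smooth compactly supported functions $\varphi_j$ such that, for every $x$, some $j$ satisfies

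$$
\varphi_j^2\le f(\cdot\mid x),\qquad\int\varphi_j^2\ge1-\delta/2.
$$

For example, use products of polynomials with rational coefficients and a countable family of cutoffs supported in finite unions of rational boxes. Such products approximate a slightly reduced multiple of $\sqrt f$ on compact subsets of $\{f>0\}$. Let $j(x)$ be the first suitable index, and choose $j_0$ with $\Pr\{j(x)>j_0\}\le\delta/2$.

Declare subject $i$ *free*, independently of the others, with conditional probability

$$
1\{j(x_i)\le j_0\}\,\varphi_{j(x_i)}^2(u_i)/f(u_i\mid x_i).
$$

The set $\mathcal I$ of free subjects satisfies $\mathbb E|\mathcal I^c|\le\delta N$. Condition on $A$, $G$, $\mathcal I$, and the allocations outside $\mathcal I$. The free allocations are then independent, with densities proportional to $\varphi_{j(x_i)}^2$. Only finitely many densities occur, so their Fisher information matrices are bounded by some $\lambda_\delta I$.

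Fix a column $u\in\mathbb R^N$ of $U$. Let $s$ be the gradient, with respect to $u_{\mathcal I}$, of the log joint density of the free allocations and the observations. The likelihood information for $u$ is $\mathcal K=\Omega\circ AA'$. The prior and likelihood scores are uncorrelated, so

$$
\mathbb E\,ss'\preceq\mathcal K_{\mathcal I\mathcal I}+\lambda I=:\Phi^{-1}.
$$

Extend $s$ and $\Phi$ by zeros. Let $\tilde Q$ project onto the complement of the column space of the estimate. It depends only on the observations, so integration by parts in $u_{\mathcal I}$ gives

$$
-\mathbb E\,(\tilde Qu)'\Phi s=\mathbb E\operatorname{tr}(\tilde Q\Phi)\ge\operatorname{tr}\Phi-K/\lambda.
$$

Since $|\tilde Qu+\Phi s|^2\ge0$ and $\mathbb E|\Phi s|^2\le\operatorname{tr}\Phi$, we obtain $\mathbb E|\tilde Qu|^2\ge\operatorname{tr}\Phi-2K/\lambda$. Cauchy interlacing gives

$$
\operatorname{tr}\Phi\ge\operatorname{tr}(\mathcal K+\lambda I)^{-1}-|\mathcal I^c|/\lambda.
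$$

Now sum over the $d$ columns, use $N\ell=\|\tilde QZ\|_F^2\ge\|\tilde QU\|_F^2$, and remove the conditioning. ∎

To prove the theorem, let $m=P-h$. For $B\in\mathbb R^{h\times m}$, consider the model

$$
y_i=\begin{pmatrix}u_i\otimes a_i+Bg_i+\gamma^{-1}\zeta_i\\ g_i\end{pmatrix},\tag{S8}
$$

where $g_i$ and $\zeta_i$ are independent standard Gaussian vectors. The matrix $F=[I,-B]$ shows that it belongs to $\mathcal P_0(P,\gamma)$.

Give $B$ independent $\mathcal N(0,\tau^2)$ entries. Lemma S5 applies with $\Omega=(\gamma^{-2}I+\tau^2GG')^{-1}$, which tends to $\gamma^2Q_G$ as $\tau\to\infty$. The minimax risk is at least every Bayes risk. By bounded convergence, for all $\lambda\ge\lambda_\delta$,

$$
\mathcal R_N(P,\gamma)\ge d\left\{\frac1N\mathbb E\operatorname{tr}(\gamma^2L_G+\lambda I)^{-1}-\frac{\delta+2K/N}\lambda\right\}.\tag{S9}
$$

For the first statement, recall that $\|L_G\|\le C$, and take $\delta=1/8$ and $\lambda=\gamma^2\max(C,\lambda_\delta)$. The right side of (S9) is then at least $d(3/8-2K/N)/\lambda$.

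For the second statement, (4) provides a subspace $V$ with

$$
2\omega:=\Pr(a\in V)-(1-c)_+\dim V>0.
$$

The matrix $L_G$ is the Gram matrix of the vectors $q_i\otimes a_i$, where $q_i$ is column $i$ of $Q_G$. Those with $a_i\in V$ lie in a space of dimension $(N-m)_+\dim V$. With probability tending to one, $L_G$ therefore has at least $\omega N$ zero eigenvalues. Taking $\delta=\omega/2$ and $\lambda=\lambda_\delta$ in (S9) gives $\liminf\mathcal R_N\ge d\omega/(2\lambda_\delta)$, whatever the sequence $\gamma_N$. ∎

## S4 Proof of Theorem 2.3

**Lemma S6.** *Suppose Assumptions 1 and 2 hold. Let $G$ be an $N\times m$ standard Gaussian matrix independent of the allocations and covariates, with $m/N\to c<c^*$. Then (5) has a unique positive semidefinite solution, and $N^{-1}\operatorname{tr}L_G^{-1}\to\psi(c)$ in probability.*

*Proof.* Write $\Lambda(T)=\mathbb E\{\Pi(I+\Pi T\Pi)^{-1}\Pi\}$. Since $c^*>0$, the vector $a$ is not confined to a line, so $\mathbb E\Pi\succ0$. It follows that $\Lambda(T)\succ0$, that $\Lambda$ is decreasing in the semidefinite order, and that $\Lambda(tT)\succ t^{-1}\Lambda(T)$ for $t>1$.

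For $c=0$, the only solution of (5) is zero. For $c>0$, any solution equals $c\Lambda(T)^{-1}$ and is positive definite. Given solutions $T$ and $\tilde T$, let $t$ be the least number with $T\preceq t\tilde T$. If $t>1$, then

$$
T=c\Lambda(T)^{-1}\preceq c\Lambda(t\tilde T)^{-1}\prec t\tilde T,
$$

contradicting minimality. Thus $T\preceq\tilde T$, and uniqueness follows by symmetry.

If $m=0$, then $L_G=\operatorname{diag}(|a_i|^2)$ and the limit is the law of large numbers. Otherwise, put

$$
\mathbf g_i=I_r\otimes g_i,\qquad\mathcal S=\sum_i\mathbf g_i\Pi_i\mathbf g_i',\qquad M_i=\mathbf g_i'\mathcal S^{-1}\mathbf g_i.
$$

Let $\mathcal S_{-i}$ omit term $i$. By Proposition S3 with $B=0$ and a union bound, w.h.p. $\mathcal S\succeq\mathcal S_{-i}\succeq\kappa NI$ for all $i$.

The $(i,j)$ entry of $L_G$ is $1\{i=j\}|a_i|^2-(a_i\otimes g_i)'(I_r\otimes G'G)^{-1}(a_j\otimes g_j)$. The Woodbury identity therefore gives

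$$
(L_G^{-1})_{ii}=|a_i|^{-2}(1+\check a_i'M_i\check a_i).\tag{S10}
$$

For a matrix consisting of $r\times r$ blocks of size $m\times m$, let $\operatorname{Tr}_2$ replace each block by its trace. Applying it to $\mathcal S^{-1}\mathcal S=I$ gives

$$
\sum_iM_i\Pi_i=mI_r.\tag{S11}
$$

Set $\hat T=\operatorname{Tr}_2\mathcal S^{-1}$, which is positive semidefinite and w.h.p. bounded. With $T_i=\mathbf g_i'\mathcal S_{-i}^{-1}\mathbf g_i$, we have $M_i=T_i(I+\Pi_iT_i)^{-1}$.

The matrix $\mathcal S_{-i}$ is independent of $g_i$, and w.h.p. its inverse has norm at most $C/N$. By (F3) and a union bound, $\max_i\|T_i-\operatorname{Tr}_2\mathcal S_{-i}^{-1}\|\to0$ in probability. The difference $\mathcal S_{-i}^{-1}-\mathcal S^{-1}$ has rank at most $r$ and norm at most $C/N$. Hence $\max_i\|T_i-\hat T\|\to0$ in probability.

Now use $(I+\Pi T)^{-1}\Pi=\Pi(I+\Pi T\Pi)^{-1}\Pi$ in (S11), together with the uniform law of large numbers over bounded sets of matrices $T\succeq0$. This gives $\hat T\Lambda(\hat T)\to cI$ in probability. By compactness, (5) has a solution $T$. By uniqueness, $\hat T\to T$ in probability.

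Finally, the Sherman–Morrison formula applied to $I+\Pi T=(I+T)-\check a\check a'T$ gives

$$
1+\check a'T(I+\Pi T)^{-1}\check a=\frac1{\check a'(I+T)^{-1}\check a}.
$$

Averaging (S10) over $i$ completes the proof. ∎

**Lower bound.** Fix $\delta$ and take $\lambda=\gamma^2\sqrt\delta$ in (S9), which is allowed for large $N$. By Lemma S4(3), w.h.p. $L_G+\sqrt\delta I\preceq(1+\sqrt\delta/\kappa)L_G$. Lemma S6 gives

$$
\liminf\gamma^2\mathcal R_N\ge d\left\{\frac{\psi(c)}{1+\sqrt\delta/\kappa}-\sqrt\delta\right\}.
$$

Letting $\delta\to0$ gives the lower bound $d\psi(c)$.

**Upper bound.** Use the reduction (S5). As $\Sigma$ is constant and $F\Sigma F_2'=0$, the matrix $G$ is standard Gaussian and independent of $(Z,A)$. The matrix $E$ is independent of $(Z,A,G)$, with $\operatorname{Cov}(\operatorname{vec}E)\preceq\gamma^{-2}I$.

Let $L^\sharp$ vanish on the columns of $\hat Z$ and equal the inverse of $L$ on their orthogonal complement. W.h.p., the nonzero spectrum of $L_0$ lies in $[\kappa,C]$ and (S7) holds. Fix a contour in the right half-plane surrounding this interval. For large $\gamma$,

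$$
L^\sharp=\frac1{2\pi\mathrm i}\oint\zeta^{-1}(\zeta I-L)^{-1}d\zeta,
$$

and the same formula with $L_0$ gives the pseudoinverse $L_0^+$. The resolvent identity yields $\|L^\sharp-L_0^+\|\le C/\gamma$.

Let $E_s\in\mathbb R^{N\times d}$ collect the columns of $E$ belonging to design coordinate $s$. By (S5), $QD_sU=-QE_s$. Since $\mathbf 1$ lies in the column space of $\hat Z$, w.h.p.

$$
\sqrt{N\ell(\hat Z)}=\|L^\sharp LU\|_F=\Big\|L^\sharp\sum_sD_sQE_s\Big\|_F\le\Big\|L_0^+\sum_sD_sQ_0E_s\Big\|_F+\frac{C\sqrt N}{\gamma^2}.
$$

Given $(Z,A,G)$, the square of the first term on the right has expectation at most

$$
d\gamma^{-2}\operatorname{tr}(L_0^+L_0L_0^+)=d\gamma^{-2}\operatorname{tr}L_0^+.
$$

The matrix $L_G-L_0$ has rank at most $Kr^2$, so $\lambda_{j+Kr^2}(L_0)\ge\lambda_j(L_G)$. With Lemma S4, this gives $\operatorname{tr}L_0^+\le\operatorname{tr}L_G^{-1}+C$.

Append independent Gaussian columns to $G$ until it has $P-h$ columns. This can only increase $\operatorname{tr}L_G^{-1}$, which remains at most $CN$ w.h.p. Lemma S6 and bounded convergence now give, uniformly over $\mathcal P_0(P,\gamma)$,

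$$
\{\mathbb E\,\ell(\hat Z)\}^{1/2}\le\gamma^{-1}\{d\psi(c)+o(1)\}^{1/2}+C\gamma^{-2}+Ce^{-N/C}.
$$

The last two terms are $o(\gamma^{-1})$, because $\gamma\to\infty$ and $\log\gamma=o(N)$. ∎

## S5 Proof of Theorem 2.4

Assumption 2 and $R\ge1$ imply $c^*>0$.

For the first statement, consider the linear space of pairs $(\Delta^*f,\langle\Sigma\rangle^{1/2}f)$, where $f$ is a finite combination of basis functions. A pair $(v,w)$ orthogonal to this space satisfies $\Delta v+\langle\Sigma\rangle^{1/2}w=0$, so $v=0$ by hypothesis. The closure of the space therefore contains $\mathbb R^h\times\{0\}$.

Hence there are linear maps $F_n$ into $\mathbb R^h$, each using finitely many coefficients, with $F_n\Delta\to I$ and $F_n\langle\Sigma\rangle F_n^*\to0$. The maps $(F_n\Delta)^{-1}F_n$ show that the separation of the first $P$ coefficients tends to infinity. Theorem 2.1 gives the claim.

In the second statement, the doubling condition implies that $\gamma(\cdot)$ grows at most polynomially and that $\gamma(\lfloor c^*N/2\rfloor)$ has the order of $\gamma(N)$. The upper bound follows from Theorem 2.1.

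For the lower bound, let $m=4N$ and $\gamma_1=\gamma(h+m)$. Use (S8) without the term $\gamma^{-1}\zeta_i$, and set all later coefficients to zero. For $P\ge h+m$, the separation is infinite. For $h\le P<h+m$, the choice $F=[I,0]$ gives separation $1/\|B\|$. The model thus belongs to the class whenever $\|B\|\le1/\gamma_1$.

Give $B$ independent $\mathcal N(0,\tau^2)$ entries with $\tau^{-2}=4m\gamma_1^2$. By (F2), w.h.p. $\|B\|\le1/\gamma_1$ and $GG'\succeq(N/4)I$. Lemma S5 applies with $\Omega=(\tau^2GG')^{-1}$, and w.h.p. $\Omega\circ AA'\preceq C\gamma_1^2I$. Taking $\delta=1/8$ and $\lambda=\gamma_1^2\max(C,\lambda_\delta)$ gives a Bayes risk of at least $\kappa\gamma_1^{-2}$ for large $N$.

Since $\ell\le1$, the prior mass outside the class contributes at most $Ce^{-N/C}$. This is negligible, and $\gamma_1$ has the order of $\gamma(N)$. ∎

## S6 Proof of Corollary 2.5

The first statement follows from the eigenvalue bounds in Theorem 2.1.

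For the second, construct all samples from one sequence $(z_i,x_i)$. By the Borel–Cantelli lemma, the conclusions of Theorem 2.1 hold almost surely for all large $N$. There are then affine maps $\alpha_N$ of $\mathbb R^d$ with

$$
\frac1N\sum_i|\alpha_N(\hat u_i)-u_i|^2\le C\gamma^{-2}.\tag{S12}
$$

The sample covariance of the $\hat u_i$ is $I$, and that of the $u_i$ has a positive definite limit. Hence the linear parts of $\alpha_N$ and their inverses are eventually bounded.

Let $S_0=O'\mathbb S$. Since $t_N\gamma^2\to\infty$, the simplex $\alpha_N^{-1}(S_0)$ is eventually feasible. Therefore $S_N=\alpha_N(\hat S)$ satisfies

$$
\operatorname{vol}S_N\le\operatorname{vol}S_0+o(1),\qquad\frac1N\sum_i\operatorname{dist}^2(u_i,S_N)\to0.
$$

Every neighborhood of a support point of $u$ contains a positive limiting fraction of the sample, so each support point has distance $o(1)$ from $S_N$. The support contains $d+1$ affinely independent points. Thus the $S_N$ eventually contain a fixed ball, and their bounded volumes force them to be uniformly bounded.

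Any subsequential limit is a simplex that contains the support and has volume at most $\operatorname{vol}S_0$. By hypothesis, it is $S_0$. The vertices of $S_N$, and hence its barycentric coordinate maps, converge up to a permutation. Barycentric coordinates are invariant under $\alpha_N$, so (S12) completes the proof. ∎
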